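\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Online Knapsack versus One-Way Trading without Infinitesimal Items: A Sharp Threshold in the Precision of the Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The one-way trading problem (OTP) and the online knapsack problem (OKP) with infinitesimal items share the optimal competitive ratio $\ln\theta+1$, where $\theta$ is the ratio of the highest possible price to the lowest. We determine exactly when the two ratios agree to first order without the infinitesimal assumption. Let the knapsack have integer capacity $B$, let the weights be integers of at most $\eps B$, and write $\ln\theta=(\ln B)^\kappa$. For fixed $\eps$ and $\kappa$ and large $\theta$, we prove that the optimal randomized ratio of the OKP is $(1+\Theta(\eps2^{-\kappa}))\ln\theta$, with absolute implied constants. The two problems are asymptotically equivalent if and only if $\eps2^{-\kappa}\to0$. In particular, items may be as large as the knapsack if their weights have $(\ln\theta)^{o(1)}$ bits, whereas $(\ln\theta)^\gamma$ bits separate the problems for every fixed $\gamma>0$.
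\end{abstract}

\section{INTRODUCTION}
Requests for a limited resource may be divisible or indivisible. The one-way trading problem (OTP) and the online knapsack problem (OKP) are the basic online models of the two cases.

In the OTP, a trader converts one dollar, in arbitrary portions, at rates in $[L,U]$ that are revealed one at a time. Money left at the end earns nothing. With $\theta=U/L$, the optimal competitive ratio is $\ln\theta+1$ \cite{elyaniv,lin,cao}.

In the OKP, each item must be accepted whole or rejected on arrival, and its value-to-weight ratio lies in $[L,U]$. For infinitesimal weights the optimal ratio is again $\ln\theta+1$ \cite{zhou}. Cao, Sun and Tsang \cite{cao} derived both results from one algorithm and one family of worst-case sequences, and identified the infinitesimal assumption as the link between the problems.

Less is known about large items. If an item can fill the knapsack, no deterministic algorithm has a bounded ratio \cite{marchetti}. The order-optimal guarantee in \cite{sun} requires each weight to be an $O(1/\ln\theta)$ fraction of the capacity. For $\theta=1$ the optimal randomized ratio is $2$ \cite{bock,han}, and combining that algorithm with a random price threshold gives $2(\ln\theta+1)$. We know of no published result that narrows the gap between the leading constants $1$ and $2$.

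We ask whether small items are necessary for the OKP to have the same leading constant as the OTP. They are not. A second parameter, the number of bits in a weight, can take their place, and the two parameters together decide the question. We make two contributions.
\begin{itemize}
\item For integer capacity $B$, integer weights of at most $\eps B$ and every fixed $d$, we show that the ratio $(1+O(\eps2^{-d}))\ln\theta$ is achievable up to an additive term of order $(\ln B)^d$.
\item We construct sequences that force the ratio $(1+\Omega(\eps2^{-d}))\ln\theta$ until $\ln\theta$ reaches order $(\ln B)^d$. The two bounds give a necessary and sufficient condition for the equivalence of the OTP and the OKP.
\end{itemize}

The proofs draw on several earlier ideas. Bounding an offline maximum through the online value process is classical in optimal stopping \cite{hill}. Our prediction lemma uses many time scales, as in selective prediction \cite{drucker,qiao}, and the entropy telescoping of correlation rounding \cite{rt}. Reserving slots for future items is common in bin packing, where small departures from integer sizes are known to matter \cite{angelopoulos}. Item sizes generated by a binary search are a standard lower-bound device \cite{balogh}, and our sequences nest $d$ such searches.

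\section{A BASELINE ALGORITHM and Our Results}
\subsection{Notations}
The capacity is an integer $B\ge3$, and $1/B\le\eps\le1$. Item $i$ has an integer weight $w_i\in[1,\eps B]$ and a value $v_i$ with $v_i/w_i\in[1,\theta]$, so that $L=1$. A set of items is \emph{feasible} if its weight is at most $B$, and $\OPT$ is the largest value of a feasible set.

An algorithm knows $\theta$, $B$ and $\eps$, but not the number of items. A randomized algorithm is $\alpha$-competitive if $\alpha\,\E[\ALG]\ge\OPT$ on every finite sequence fixed in advance. Let $R=R(\theta,B,\eps)$ be the infimum of such $\alpha$.

We always have $R\ge\ln\theta+1$. Indeed, replace each rate of an OTP instance by $B$ items of weight $1$. The expected amounts that an OKP algorithm accepts then define an OTP algorithm with the same ratio.

\subsection{A Baseline Algorithm}
The following bound combines the random threshold of \cite{elyaniv,zhou} with the coin flip of \cite{bock,han}.

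\begin{lemma}\label{base}
$R\le(1+2\eps)(\ln\theta+1)$.
\end{lemma}
\begin{proof}
Draw $\tau\in[1,\theta]$ with $\Prob(\tau\le b)=(1+\ln b)/(1+\ln\theta)$, and ignore items of ratio below $\tau$. Let $W(b)$ be the total weight of the items of ratio at least $b$. If $\eps\le1/2$, pack greedily. Otherwise, toss a fair coin between packing greedily and taking only the first item that greedy cannot fit. Given $\tau$, the expected packed weight is at least $\min\{W(\tau),B\}/(1+2\eps)$. Hence
\[
(1+2\eps)(1+\ln\theta)\,\E[\ALG]\ge\int_0^\theta\min\{W(b),B\}\,db,
\]
and the integral is at least $\OPT$.
\end{proof}

\subsection{Main Results}
Our first theorem shows that the excess $2\eps$ in Lemma~\ref{base} can be reduced geometrically, with each halving costing one more factor $\ln B$ in the additive term.

\begin{theorem}[Sufficiency]\label{upper}
For every $\eps\in(0,1]$ and every integer $d\ge0$ there is a constant $C=C(\eps,d)$ such that, for all $\theta$ and $B$,
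\[
R\le(1+2^{10-d}\eps)\ln\theta+C(\ln B)^d .
\]
\end{theorem}

This trade-off cannot be improved beyond the absolute constants.

\begin{theorem}[Necessity]\label{lower}
For every $\eps\in(0,1]$ and every integer $d\ge1$ there is a constant $c=c(\eps,d)>0$ such that
\[
R\ge(1+2^{-4-d}\eps)\ln\theta
\]
whenever $1/c\le\ln\theta\le c(\ln B)^d$.
\end{theorem}

Together they answer our question.

\begin{theorem}\label{main}
Let $\kappa=\ln\ln\theta/\ln\ln B$, and let $\theta\to\infty$.
\begin{enumerate}
\item If $\eps$ and $\kappa>0$ are fixed, then
\[
2^{-5}-o(1)\le\frac{R/\ln\theta-1}{\eps2^{-\kappa}}\le2^{11}+o(1).
\]
\item If $B$ and $\eps$ vary arbitrarily with $\theta$, then $R/(\ln\theta+1)\to1$ if and only if $\eps2^{-\kappa}\to0$.
\end{enumerate}
\end{theorem}

Section~\ref{analysis} proves Theorem~\ref{upper}. The proof uses the minimax theorem, so it establishes that an algorithm exists but gives no bound on its running time. Section~\ref{lowersec} proves Theorems~\ref{lower} and~\ref{main}.

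\section{COMPETITIVE ANALYSIS}\label{analysis}
For $d\le9$, Theorem~\ref{upper} follows from Lemma~\ref{base}. In this section we fix $\eps$ and $d\ge10$, and set
\[
\delta=192\,\eps\,2^{-d}\le1/5 .
\]
Constants in $O(\cdot)$ may depend on $\eps$ and $d$, and on nothing else. All probability spaces are finite.

\subsection{Martingale Competitive Analysis}
We first separate the price movement, which costs $\ln\theta$, from the packing. The packing part is described by the following notion.

\begin{dfn}
Consider a random sequence of items with integer weights $w_i\le\eps B$ and \emph{scores} $u_i\in[0,1]$, both known on arrival. It is \emph{fair} if, after every history, every online rule that starts with an empty knapsack collects a conditional expected score of at most $1$.

Let $\sigma_0=0$. Let $\sigma_k$ be the first $i$ such that the items $\sigma_{k-1}+1,\dots,i$ contain a feasible set of score at least $1+\delta$, or $\infty$ if there is none. If $\sigma_k<\infty$, these items form the $k$th \emph{window}.
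\end{dfn}

\begin{lemma}\label{reduction}
Suppose that every fair sequence has at most $\Lambda$ windows in expectation. Then
\[
R\le(1+\delta/10)(1+5\delta)\big(1+\ln(\theta B)\big)+O(\Lambda).
\]
\end{lemma}

\begin{proof}
(\textbf{Minimax}) Round all ratios down to powers of $1+\delta/10$. This costs a factor $1+\delta/10$ and leaves finitely many possible items. It now suffices to show, for every finitely supported distribution over nonempty instances, that $\E[\OPT]$ is at most
\[
\alpha=(1+5\delta)(1+\ln(\theta B))+O(\Lambda)
\]
times the expected value of the best online rule for that distribution. The minimax theorem then gives an $\alpha$-competitive algorithm for each bound on the number of items. An algorithm is specified by the probabilities of its decision sequences on each finite input. There are countably many of these, so a diagonal limit gives one algorithm for all lengths.

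(\textbf{Change of Measure}) Fix such a distribution, and pad the instances to a common length with null items. Let $\mathcal F_i$ be generated by the first $i$ items. Let $Y_i$ be the largest expected value, given $\mathcal F_i$, of an online rule that starts at item $i$ with an empty knapsack, and let $Y_0=\E[Y_1]$.

The process $Y$ is a supermartingale, $Y_i\ge v_i$, and $Y_0\ge1$ is the value of the best online rule. Doob's decomposition gives a martingale $M\ge Y$ with $M_0=Y_0$. Let $\mathbb Q$ have density $M_i/M_0$ on $\mathcal F_i$, and put $u_i=v_i/M_i$, with $0/0=0$. If a rule accepts a set $I$ of items after time $i$, then
\[
\E_{\mathbb Q}\Big[\sum_{k\in I}u_k\,\Big|\,\mathcal F_i\Big]
=\frac1{M_i}\E\Big[\sum_{k\in I}v_k\,\Big|\,\mathcal F_i\Big]\le1 .
\]
The sequence is therefore fair under $\mathbb Q$, and
\begin{equation}\label{count}
\sum_{k\ge1}\E[M_{\sigma_k};\,\sigma_k<\infty]\le M_0\Lambda .
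\end{equation}

(\textbf{Tail Bound}) Let $\OPT_{\ge i}$ be the optimum of the items from $i$ on. For $V>0$ we claim
\begin{equation}\label{tail}
\Prob(\OPT_{\ge i}\ge V\mid\mathcal F_i)\le8M_i/V .
\end{equation}
Consider two rules. The first takes the first item of value at least $V/4$. The second takes items of value below $V/4$ and ratio at least $V/(2B)$ until it has value $V/4$. Its value stays below $V/2$, so it is feasible. In a feasible set, the items of ratio below $V/(2B)$ are worth at most $V/2$. Hence, if $\OPT_{\ge i}\ge V$, one of the rules earns at least $V/4$. Each has conditional expected value at most $M_i$, which proves (\ref{tail}).

(\textbf{Bounding the Optimum}) Let
\[
\mathcal E_y=\{\OPT>y,\ \max_iM_i\le y/(1+5\delta)\}.
\]
By the maximal inequality,
\[
\Prob(\OPT>y)\le\min\{1,(1+5\delta)M_0/y\}+\Prob(\mathcal E_y).
\]
We have $\OPT\le\theta B$. Since $M_0\ge1$, the first term integrates over $[0,\theta B]$ to at most $(1+5\delta)(1+\ln(\theta B))M_0$.

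Let $\OPT_i$ be the optimum of the first $i$ items. On $\mathcal E_y$, let $\tau'$ and $\tau$ be the first times at which $\OPT_i$ exceeds $\delta y$ and $y$, respectively, and let $I$ attain $\OPT_\tau$. Note that $\OPT_\tau\le y+v_\tau\le2y$.

The items of $I$ before $\tau'$ are worth at most $\delta y$. The others thus have score at least $(1-\delta)(1+5\delta)\ge1+\delta$, so some window ends in $[\tau',\tau]$. Let $\sigma_k$ be the first such end. The items of $I$ in $[\tau',\sigma_k)$ have score below $1+\delta$, so their value is at most $(1+\delta)y/(1+5\delta)\le(1-2\delta)y$. Consequently,
\[
\OPT_{\ge\sigma_k}\ge\delta y,\qquad \tfrac12\OPT_{\sigma_k}\le y<\tfrac1\delta\OPT_{\sigma_k}.
\]
The second condition is determined at time $\sigma_k$. Given the history at that time, the first has probability at most $8M_{\sigma_k}/(\delta y)$ by (\ref{tail}). Summing over $k$, integrating over $y$ and using (\ref{count}), we get
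\[
\int_0^\infty\Prob(\mathcal E_y)\,dy\le\frac8\delta\ln\Big(\frac2\delta\Big)M_0\Lambda .
\]
Hence $\E[\OPT]\le\alpha M_0$.
\end{proof}

\subsection{A Prediction Lemma}
The factor $2^{-d}$ comes from the next lemma. At a typical time, observations made on $d$ widely separated future time scales are nearly independent.

\begin{lemma}\label{predict}
Let $n\ge2$ be an integer and $N=n^{d-1}$. Let $X_0,\dots,X_N$ take values in a finite set $\Omega$ and be adapted to a filtration $(\mathcal G_t)$. For $0\le t<N$, let $E_t^+,E_t^-\subseteq\Omega$ be disjoint sets determined by $\mathcal G_t$, and put
\[
\mu_t=\min_{\pm}\Prob(X_{t+1},\dots,X_N\in E_t^\pm\mid\mathcal G_t).
\]
Then
\[
\frac1N\sum_{t<N}\E[\mu_t]\le2^{-d}+\sqrt{\frac{d\ln|\Omega|}{2n}} .
\]
\end{lemma}

\begin{proof}
For $0\le\ell<d$, let $e_\ell$ be the smallest multiple of $n^\ell$ that exceeds $t$, and let $Z_\ell=X_{e_\ell}$. Let $\nu_t$ be the law of $(Z_0,\dots,Z_{d-1})$ given $\mathcal G_t$, and let $\nu_t'$ be the product of its marginals.

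Since $p(1-p)\le1/4$, the $\nu'_t$-probabilities of $(E_t^+)^d$ and $(E_t^-)^d$ have product at most $4^{-d}$. One of them is at most $2^{-d}$, so
\[
\mu_t\le2^{-d}+\|\nu_t-\nu_t'\|_{\rm TV}.
\]
Write $H$ for entropy. By the chain rule, $\E[\mathrm{KL}(\nu_t\|\nu_t')]$ equals
\begin{align*}
&\sum_{\ell=1}^{d-1}\big[H(Z_\ell\mid\mathcal G_t)-H(Z_\ell\mid\mathcal G_t,Z_0,\dots,Z_{\ell-1})\big]\\
&\le\sum_{\ell=1}^{d-1}\big[H(Z_\ell\mid\mathcal G_{e_{\ell-1}-n^{\ell-1}})-H(Z_\ell\mid\mathcal G_{e_{\ell-1}})\big].
\end{align*}
As $t$ ranges over the times with a given $e_\ell$, the index $e_{\ell-1}$ takes $n$ consecutive multiples of $n^{\ell-1}$ equally often. The $\ell$th term telescopes, and its average is at most $\ln|\Omega|/n$. The inequalities of Pinsker and Jensen finish the proof.
\end{proof}

\subsection{Analysis of Fair Sequences}
\begin{lemma}\label{windows}
A fair sequence has $O((\ln B)^d)$ windows in expectation.
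\end{lemma}

After a window, an online rule can try to collect a similar set from later items. By fairness, the space needed to do so safely exceeds $B$. The rule therefore reserves space for part of the set and waits until the rest needs less space. Lemma~\ref{predict} shows that, if there are many windows, one choice of that part usually succeeds.

\begin{proof}
Put $q=\lceil1/\eps\rceil$ and $\eta=\delta/(12q)$. Multiply $B$ and all weights by $q$, which changes $\ln B$ by a bounded factor. All weights are now multiples of $q$.

(\textbf{Slots}) A \emph{slot} has a \emph{target} $a\in(0,3)$ and is either \emph{single} or \emph{bulk}. At integer size $x$, an item $(w,u)$ is \emph{eligible}
\begin{itemize}
\item for a single slot if $u\ge a$ and $w\le x$;
\item for a bulk slot if $u<\eta$ and $w\le xu/(a+\eta)$.
\end{itemize}
A slot opened at size $x$ takes eligible items until their score reaches $a$. It never holds weight above $x$ or score above $4$. A window \emph{supports} a slot at size $x$ if its eligible items have total score at least $\eta$. This property is monotone in $x$.

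From each window choose, by a fixed rule, a minimal feasible set of score at least $1+\delta$. Its score is below $3$. Each of its items with $u\ge\eta$ gives a single slot with target $u$ and size $w$. Let its other items have total score $u'$ and weight $w'$. If $u'\ge3q\eta$, add $q$ bulk slots with target $(u'-\eta)/q-\eta$ and size $w'/q$. Finally, round all targets down to multiples of $\eta^2$.

The window supports each slot at the stated size. For a bulk slot, this holds because the ineligible items among those counted in $u'$ have score at most $q(a+\eta)\le u'-\eta$. Compared with the chosen set, the targets lose at most $3\eta$ on the single slots and at most $3q\eta$ on the other items, which is at most $\delta/2$ in total.

Call the list of kinds and targets the \emph{type} of the window. There are $O(1)$ types, each with $K=O(1)$ slots. From now on we count the windows of one fixed type, with targets $a_1,\dots,a_K$, and we identify a window with its end time $s$. Its slot sizes $z_j(s)$ are integers of at most $\eps B$, and
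\begin{equation}\label{type}
\sum_jz_j(s)\le B,\qquad 1+\delta/2\le\sum_ja_j\le3 .
\end{equation}

(\textbf{Safe Sizes}) Let $x_j(s)$ be the least integer $x\in[0,\eps B]$ with the following property: given the history at $s$, with probability at least $1-\eta$ the later items eligible for slot $j$ at size $x$ have total score above $4K$. Set $x_j(s)=\infty$ if there is no such $x$. We use two consequences of this definition.

First, consider a rule that opens each slot $j$ at most once, at some window $s$ and at size $x_j(s)$, and whose total opened size is at most $B$. It gives each item to an open unfilled slot for which the item is eligible, if there is one. All slots together absorb a score of at most $4K$. So each slot, once opened, is filled with conditional probability at least $1-\eta$. Given the history at which the rule starts, fairness implies
\begin{equation}\label{fair}
\E\Big[\sum_{j\text{ opened}}a_j\Big]\le\frac1{1-\eta}\le1+\frac\delta4 .
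\end{equation}

Second, for an integer $x\le\eps B$, say that $s$ \emph{crosses} $(j,x)$ if $z_j(s)\le x<x_j(s)$. Such a window supports slot $j$ at size $x$. After it, with conditional probability more than $\eta$, the remaining eligible score is at most $4K$, in which case at most $4K/\eta$ further windows cross $(j,x)$. The number of crossings therefore has a geometric tail. After any history, each pair $(j,x)$ is crossed $O(1)$ times in conditional expectation.

A window with $x_j(s)=\infty$ crosses $(j,\lfloor\eps B\rfloor)$. There are $O(1)$ such windows in expectation, and we discard them. For the others, define
\[
D(s)=\sum_jx_j(s)-B .
\]
We have $D(s)\ge1$, since otherwise opening all slots at $s$ would contradict (\ref{type}) and (\ref{fair}).

(\textbf{Episodes}) The \emph{label} of $s$ consists of the power of two $h$ with $h/2<D(s)\le h$ and the $K$ integers $\lfloor4K^2x_j(s)/B\rfloor$. There are $O(\ln B)$ labels. Fix one, and consider only windows with this label. It remains to bound their expected number by $O((\ln B)^{d-1})$.

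Cut these windows into consecutive \emph{episodes}. An episode that starts at $s$ is completed by the first later window $s'$ with $\max_j|x_j(s')-x_j(s)|>4h$.

Put $h'=\lceil h/(2K)\rceil$. By (\ref{type}), every window has some $j$ with $x_j-z_j\ge h'$. It thus crosses $(j,x)$ for the multiple $x$ of $h'$ in $[x_j-h',x_j)$. Until the episode is completed, this $x$ is within $5h$ of $x_j(s)$. That leaves at most $K(20K+1)$ pairs, all known at time $s$. Hence an episode, completed or not, contains $O(1)$ windows in expectation given its start. It suffices to bound the expected number of completed episodes.

Two windows with the same label differ by less than $B/(4K^2)$ in each coordinate. We may therefore assume $h\le B/(4K)$, as otherwise no episode is completed.

If $\eps\le1/4$, we also choose two \emph{spare} slots. The slots with $x_j\ge B/(2K)$ are determined by the label. Their sizes are at most $\eps B$ and sum to more than $B/2$, so there are more than $1/(2\eps)$ of them. The spares $j_1,j_2$ are the two among them with the smallest targets. These targets are at most $3/(\frac1{2\eps}-1)\le12\eps$.

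Write $x_G=\sum_{j\in G}x_j$. To each completed episode we assign, by a fixed rule, a set $G$ of slots with
\[
|x_G(s')-x_G(s)|>2h
\]
that contains exactly one spare if $\eps\le1/4$. To find it, let $j$ be a coordinate that moved by more than $4h$. If $\eps>1/4$ or $j$ is a spare, take $G=\{j\}$. Otherwise one of $\{j_1\}$ and $\{j_1,j\}$ works.

There are $O(1)$ sets $G$, and we fix one. Number its completed episodes $0,1,2,\dots$. Let $s_t$ be the end of episode $t$, and let $\mathcal G_t$ be the history at $s_t$. Let $X_t$ be the pair of values of $x_G$ at the start and the end of that episode. If episode $t$ does not exist, put $X_t=\dagger$ and let $\mathcal G_t$ be the entire history. Let $\Omega$ consist of $\dagger$ and the pairs of integers in $[0,KB]$ that differ by more than $2h$. Set $n=\lceil4^dd\ln|\Omega|\rceil=O(\ln B)$ and $N=n^{d-1}$.

(\textbf{Two-Stage Rules}) Suppose $t<N$ and $X_t\ne\dagger$, and put $y=x_G(s_t)$. Let $E_t^+$ consist of the pairs in $\Omega$ with both entries below $y+h$, and $E_t^-$ of those with both entries above $y-h$. These sets are disjoint. If $X_t=\dagger$, let both be empty.

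For $S^+=G$ and $S^-=G^c$, consider the following rule.
\begin{enumerate}
\item At $s_t$, open the slots of $S^\pm$ at their safe sizes if they fit, and stop otherwise.
\item At the first later window, no later than $s_N$, at which all other slots fit at their current safe sizes, open them.
\item If step 2 has not occurred by $s_N$ and $\eps\le1/4$, open all other slots at $s_N$ except the spare among them.
\end{enumerate}

Suppose $X_N\ne\dagger$. If some $X_r$ with $t<r\le N$ lies outside $E_t^+$, then some window $s\in(s_t,s_N]$ has $x_G(s)\ge y+h$, and
\[
x_G(s_t)+x_{G^c}(s)=y+B+D(s)-x_G(s)\le B .
\]
The rule for $S^+$ then opens every slot. Likewise, if some $X_r$ lies outside $E_t^-$, then some $s$ has $x_G(s)\le y-h$, and
\[
x_{G^c}(s_t)+x_G(s)=B+D(s_t)-y+x_G(s)\le B .
\]
The rule for $S^-$ then opens every slot. If $\eps\le1/4$, steps 1 and 3 together are feasible, because their total size is at most
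\[
B+D(s_N)+K\cdot\frac B{4K^2}-\frac B{2K}\le B .
\]
So in every outcome the rule for $S^\pm$ opens a total target of at least
\[
\sum_ja_j-3\cdot\mathbf 1\{X_N=\dagger\}-12\eps\cdot\mathbf 1\{X_{t+1},\dots,X_N\in E_t^\pm\}.
\]
For $\eps>1/4$ this uses $12\eps>3$. By (\ref{type}) and (\ref{fair}),
\[
3\,\Prob(X_N=\dagger\mid\mathcal G_t)+12\eps\mu_t\ge\delta/4 ,
\]
which also holds when $X_t=\dagger$.

Average over $t<N$, conditionally on $\mathcal G_0$. By Lemma~\ref{predict}, the second term averages to at most $12\eps\cdot2^{1-d}=\delta/8$. Hence $\Prob(X_N=\dagger\mid\mathcal G_0)\ge\delta/24$. The same argument applies starting from episodes $N,2N,\dots$. The expected number of episodes assigned to $G$ is thus at most $24N/\delta=O((\ln B)^{d-1})$, as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
Combine Lemmas~\ref{reduction} and~\ref{windows}, and note that $(1+\delta/10)(1+5\delta)\le1+5.2\,\delta\le1+2^{10-d}\eps$.
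\end{proof}

\section{Lower Bounds}\label{lowersec}
As in \cite{zhou,cao}, our sequences consist of rounds at slowly increasing prices. In addition, almost every round contains a set that fills the knapsack exactly, and an online algorithm cannot reliably assemble such a set.

\subsection{Worst-Case Sequences}
Let $k=\lfloor1/\eps\rfloor+1\ge2$. Fix $\rho>0$ with
\[
\frac{1+\rho}k<\eps,\qquad\frac{1-(k-1)\rho}k>\frac1{k+1},
\]
and put $w^\circ=\lceil(1+\rho)B/k\rceil$. For an integer \emph{offset} $s$, we use two items:
\begin{itemize}
\item a \emph{heavy} item of weight $w^\circ-s$, worth two points;
\item a \emph{light} item of weight $B-(k-1)(w^\circ-s)$, worth one point.
\end{itemize}
If $B$ is large and $|s|\le\sqrt B$, all weights lie in $(B/(k+1),\eps B]$ and heavy items weigh more than $B/k$. A feasible set therefore has at most $2k-2$ points unless it consists of $k-1$ heavy items and one light item. Such a set has $2k-1$ points. If its heavy offsets are $s_1,\dots,s_{k-1}$ and its light offset is $s$, it is feasible exactly when
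\begin{equation}\label{fit}
\sum_{i=1}^{k-1}(s_i-s)\ge0 .
\end{equation}

Let $m=4k$, $n=\lfloor\ln B/(3d\ln m)\rfloor$ and $N=n^d$. For $1\le t<N$, write $t=\sum_{\ell=0}^{d-1}t_\ell n^\ell$ in base $n$, and let $\ell$ be the lowest position with $t_\ell\ne0$. Starting from $y_0=0$, define
\begin{equation}\label{walk}
y_t=y_{t-n^\ell}+\xi_t\,m^{r(t)},\qquad r(t)=(\ell+1)n-t_\ell ,
\end{equation}
where the $\xi_t$ are independent uniform signs. Each digit of $t$ drives a search with shrinking steps, and a change of that digit restarts the searches of all lower digits.

Let $g$ be a large integer depending only on $\eps$ and $d$. The rounds are $t=0,\dots,N-1$. Round $t$ presents light items with offsets $gy_t-1,gy_t-2,\dots,gy_t-g$, and a fair coin is tossed after each of them. On the first heads, the round presents $k-1$ heavy items with the current offset and ends. If all $g$ tosses are tails, it ends without heavy items. For large $B$, all offsets have absolute value at most $gm^{dn}\le\sqrt B$.

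\begin{lemma}\label{hard}
Over the $N$ rounds, every online algorithm collects at most $2k-1-2^{-d-1}$ points in expectation.
\end{lemma}
\begin{proof}
See the Appendix.
\end{proof}

\subsection{Lower Bounds of OKP}
\begin{proof}[Proof of Theorem~\ref{lower}]
For small $c$, the hypothesis makes $B$ and $\theta$ as large as we need. Define $\lambda>1$ by $\lambda^{N-1}=\theta/(2k)$, and let a point in round $t$ have value $B\lambda^t$. The ratios in round $t$ then lie in $[\lambda^t,2k\lambda^t]\subseteq[1,\theta]$. End the input after an independent random round $T$, where $\Prob(T\ge t)=\lambda^{-t}$ for $0\le t<N$.

The factors $\lambda^t$ and $\lambda^{-t}$ cancel, so $\E[\ALG]$ is $B$ times the expected number of points that the algorithm would collect over all $N$ rounds. By Lemma~\ref{hard},
\[
\E[\ALG]\le B(2k-1)(1-\beta),\quad\beta=\frac{2^{-d-1}}{2k-1}\ge\frac{\eps2^{-d}}6 .
\]
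With probability $1-2^{-g}$, independently of $T$, round $T$ contains a feasible set of $2k-1$ points. Moreover,
\[
\E[\lambda^T]=1+(N-1)(1-1/\lambda)\ge\frac{\ln(\theta/(2k))}\lambda .
\]
Therefore
\[
R\ge\frac{(1-2^{-g})\ln(\theta/(2k))}{\lambda(1-\beta)} .
\]
The hypothesis gives $\ln\lambda\le c(\ln B)^d/(n^d-1)$ and $\ln(2k)/\ln\theta\le c\ln(2k)$. Both tend to $0$ with $c$, uniformly in $B$. For $g$ large and then $c$ small, we obtain $R\ge(1+\beta/2)\ln\theta\ge(1+2^{-4-d}\eps)\ln\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
For part 1, apply Theorem~\ref{upper} with $d=\lceil\kappa\rceil-1$ and Theorem~\ref{lower} with $d=\lfloor\kappa\rfloor+1$.

For part 2, recall that $R\ge\ln\theta+1$ and note that $R$ is nondecreasing in $\eps$. If $\eps2^{-\kappa}\to0$, every subsequence has a further subsequence on which $\eps\to0$ or $\kappa\to\infty$. In the first case, Lemma~\ref{base} gives $R/\ln\theta\to1$. In the second, $(\ln B)^d=o(\ln\theta)$ for every $d$, and Theorem~\ref{upper} with $\eps=1$ gives the same limit.

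Otherwise there is a subsequence on which $\eps\ge\eps_0>0$ and $\kappa\le\kappa_0$. Along it $B\to\infty$, and Theorem~\ref{lower}, applied with $\eps_0$ and any $d>\kappa_0$, keeps $R/\ln\theta$ bounded away from $1$.
\end{proof}

\section{CONCLUSION}
For randomized algorithms, the OKP approaches the OTP when the items become small or when the weights have few bits compared with $\ln\theta$, and in no other way. The two effects multiply, giving a relative gap of order $\eps2^{-\kappa}$. We have not optimized the absolute constants, and $C(\eps,d)$ grows quickly. Finding the exact leading constant for each $\eps$ and $\kappa$, and an efficient algorithm with the guarantee of Theorem~\ref{upper}, are natural next steps.

\section*{APPENDIX}
\begin{proof}[Proof of Lemma~\ref{hard}]
We may assume that the algorithm is deterministic. It suffices to show that, with probability at least $2^{-d-1}$, it does not end with $k-1$ heavy items and one light item. This is certain if it accepts nothing, so condition on the history up to its first acceptance, say in round $t$.

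Call a round \emph{critical} if it is the smallest multiple of $n^\ell$ above $t$ for some $0\le\ell<d$. There are at most $d$ critical rounds, and the first is $t+1$ if $t+1<N$. Consider the following event.
\begin{itemize}
\item If the first accepted item is light, the coin tossed after it shows tails.
\item In each critical round $e$, we have $\xi_e=+1$ if the algorithm holds no light item at the start of that round, and $\xi_e=-1$ otherwise.
\end{itemize}
The event prescribes at most $d+1$ fair bits, each as a function of the history before it. Its conditional probability is thus at least $2^{-d-1}$.

We next locate the offsets around a critical round $e$. Let $\ell$ be the lowest nonzero position of $e$, so that $e-n^\ell\le t<e$. Let $e^+$ be the next multiple of $n^{\ell+1}$, which is either the next critical round or $N$. Put
\[
s^\circ=gy_{e-n^\ell},\qquad\Delta=gm^{r(e)},\qquad\zeta=\frac{2\Delta}{m-1}.
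\]
When (\ref{walk}) is unwound from any round, the exponents strictly increase. Unwinding from a round in $[t,e)$ reaches $e-n^\ell$, and unwinding from a round in $[e,e^+)$ reaches $e$. In both cases only exponents below $r(e)$ are used. These terms change an offset by at most $\Delta/(m-1)$, and the position within a round changes it by at most $g\le\Delta/m$. Hence
\begin{itemize}
\item offsets in the rounds $[t,e)$ are within $\zeta$ of $s^\circ$;
\item offsets in the rounds $[e,e^+)$ are within $\zeta$ of $s^\circ+\xi_e\Delta$.
\end{itemize}
Since $m=4k$, we have $2\zeta\le2(k-1)\zeta<\Delta$.

Now suppose that the event occurs and that the algorithm ends with $k-1$ heavy items and one light item. Let the light item have offset $s$ and belong to round $t'$. Every critical round $e>t'$ has $\xi_e=-1$. By the two estimates, all offsets from the first critical round after $t'$ onward are smaller than $s$.

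If $t'=t$, the light item was accepted first, because heavy items come last in a round. Its coin showed tails, so any heavy items of round $t$ also have offsets below $s$. Then every heavy offset is below $s$, contradicting (\ref{fit}).

If $t'>t$, let $e$ be the last critical round with $e\le t'$. Then $\xi_e=+1$, so $s\ge s^\circ+\Delta-\zeta$. The first accepted item is heavy and has offset $s_1\le s^\circ+\zeta$, which gives $s_1-s\le2\zeta-\Delta$. Every other heavy item has $s_i-s\le2\zeta$. Therefore
\[
\sum_{i=1}^{k-1}(s_i-s)\le2(k-1)\zeta-\Delta<0,
\]
which again contradicts (\ref{fit}).
\end{proof}

\end{document}
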